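# Limits of Margin based Graph Cuts: Nearly Linear Capacity with Three Positive Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelckmans, Shawe-Taylor, Suykens and De Moor bound the number of graph labelings of large *average* margin by counting eigenvalues, and learn them by linear programming. This paper gives obstacles to both results for their other hypothesis class, where *every* node has a positive margin. Let $k$ be the number of positive eigenvalues of the weight matrix. The class has at most $2$ elements if $k=1$ and at most $4n-4$ if $k=2$. For $k=3$ we construct regular weighted graphs on which its VC dimension is $\Omega(n/\log^4 n)$. The margin there is necessarily tiny: for $k\ge3$, the largest VC dimension at relative margin $\gamma\le1/2$ is $\min\{n,k\log(1/\gamma)\}$, up to powers of $\log n$. Large margins meet a computational obstacle instead. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time learner reaches risk $1/2-\varepsilon$ from $n^{1-\varepsilon}$ labels, for any fixed $\varepsilon>0$. This holds even on weighted graphs where the class has four elements, each attaining a fraction $1-\varepsilon$ of the largest possible margin at every node.

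**Keywords:** Graph Cuts, Transductive Inference, Kingdom-capacity, Graph Spectra, Lower Bounds

## 1 Introduction

Minimal cuts have been used to complete a partial labeling of a graph since [4]. Pelckmans et al. [12] explain this method through the margin with which the weighted vote of its neighbors predicts each node. Requiring a margin on average gives a class with a spectral cardinality bound and an efficient linear program. Requiring it at every node gives a smaller class, whose VC dimension is the Kingdom-capacity [13]. For this class they give no separate spectral bound, and they report that its linear relaxation performs poorly. We ask how far these two omissions can be repaired.

There is a natural candidate for a spectral bound. A labeling $q$ with positive margins satisfies $q=\mathrm{sign}(Wq)$, where $W$ is the weight matrix. If $W$ has rank $r$, there are $O(n^r)$ such labelings [7], and the same geometry makes low-rank convex quadratic maximization over the cube tractable [1]. Since $q^TWq>0$, and only positive eigenvalues contribute positively to this quantity, one may hope to replace the rank by their number $k$.

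The main result is that this works for $k\le2$ and fails almost completely for $k=3$. The accepted inputs of any Boolean circuit can be realized, exactly and with polylogarithmic overhead, as the nonconstant labelings of positive margin of a graph with at most three nonnegative eigenvalues.

The closest earlier construction is due to Pardalos and Vavasis [11]. They compare the square of $\sum_iK^ix_i$ with a linearization of that square, which gives a quadratic program with one nonconvex direction and $2^m$ optima. We borrow this idea. Their program needs $\Theta(m^2)$ variables and general linear constraints, whereas a graph offers only the cube, nonnegative weights and a zero diagonal. We meet these restrictions with a nearly linear number of nodes, using fast polynomial multiplication [10]. Local maxima on the cube without spectral restrictions are counted in [15]. To our knowledge, no superpolynomial count was known for graphs with bounded $k$.

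On the algorithmic side, a margin at every node is closely related to Min Max $s$–$t$ Cut. Its linear relaxation has a gap of order $n$ [6], and approximation within a factor below $2$ is NP-hard [9]. Such results do not exclude learning, since a learner receives many labels and may output any labeling. Our second result excludes it under a worst-case complexity assumption.

Section 2 treats capacity, Section 3 treats efficient algorithms, and Section 4 lists what remains open.

## 2 Capacity of the Maximal Margin Class

### 2.1 Margins and Eigenvalues

A graph on $n$ nodes is a nonzero symmetric matrix $W$ with $w_{ij}\ge0$ and $w_{ii}=0$. Its degrees are $d_i=\sum_jw_{ij}$, and it is *regular* if they are all equal. Following [12], put

$$\mathbb H_\rho=\{q\in\{-1,1\}^n:\ q_i(Wq)_i\ge\rho\sqrt n\ \ \forall i\},\qquad \mathbb H_+=\bigcup_{\rho>0}\mathbb H_\rho .$$

The *relative margin* is $\gamma=\rho\sqrt n/d_{\max}$, where $d_{\max}=\max_id_i$. The *risk* of a prediction is the fraction of nodes that it mislabels. Logarithms are binary, and $k$ is always the number of positive eigenvalues of $W$.

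On a regular graph of degree $d$, Theorem 2 of [12] gives $|\mathbb H_\rho|\le(en/n_\sigma)^{n_\sigma}$, where $n_\sigma$ counts the Laplacian eigenvalues up to $2nd(1-\gamma)$. This counts all of them once $\gamma\le1-1/n$, so a lower threshold is needed. The eigenvalues have mean $d$, so even the threshold $(1+\delta)d$ counts at least $\delta n/(1+\delta)$ of them. The number below $d$ is exactly $k$.

A standard packing argument gives a bound in terms of $k$ that also involves the margin.

**Proposition 1 (Packing Bound)** *For $\rho>0$, one has $|\mathbb H_\rho|\le(1+\sqrt{n/\gamma})^k$.*

*Proof:* Let $P$ project onto the span of the eigenvectors with positive eigenvalues. For distinct $q,q'\in\mathbb H_\rho$,

$$d_{\max}\|P(q-q')\|^2\ge(q-q')^TW(q-q')=2\sum_{i:\,q_i\ne q'_i}\big(q_i(Wq)_i+q'_i(Wq')_i\big)\ge4\gamma d_{\max}.$$

The open balls of radius $\sqrt\gamma$ around the points $Pq$ are therefore disjoint. They lie in a $k$-dimensional ball of radius $\sqrt n+\sqrt\gamma$. □

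The question is whether the dependence on $\gamma$ can be removed, as it can for bounded rank.

### 2.2 One or Two Positive Eigenvalues

**Theorem 1 (At Most Two Eigenvalues)** *If $k=1$, then $|\mathbb H_+|\le2$. If $k=2$, then $|\mathbb H_+|\le4n-4$ and the VC dimension of $\mathbb H_+$ is at most $3$.*

*Proof:* Let $q,q'\in\mathbb H_+$ with $q'\neq\pm q$. Then $q^TWq=\sum_i|(Wq)_i|>|q'^TWq|$, and likewise with the roles exchanged. Thus $W$ is positive definite on the span of $q$ and $q'$, which proves the first claim.

Say that $q$ and $q'$ *cross* if $(q_i,q'_i)$ takes all four values. In that case the points $\xi_i=((Wq)_i,(Wq')_i)$ meet all four open quadrants, so their nonnegative combinations fill the plane. Write $-\sum_i\xi_i$ as such a combination and add $1$ to each coefficient. This gives a vector $p$ with positive entries and $p^TWq=p^TWq'=0$. As $p^TWp>0$, we get $k\ge3$.

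So for $k=2$ no two labelings cross, and no four nodes are shattered. Pairwise noncrossing bipartitions correspond to the edges of a tree, and there are at most $2n-3$ of them [5]. Counting both signs and the two constant labelings gives $4n-4$. □

### 2.3 A Circuit for Squaring

In the circuits below, a gate $g$ reads an ordered pair of wires $(u_g,v_g)$, possibly equal. It applies a function $g:\{0,1\}^2\to\{0,1\}$ and writes the wire $o_g$. The inputs $x_1,\dots,x_m$ also count as wires. Throughout, $m\ge2$ is a power of two.

**Lemma 1 (Squaring)** *There are a circuit with $O(m\log^4m)$ gates and depth $O(\log^2m)$, and a system $\mathcal E$ of homogeneous linear equations satisfied by its wires on every Boolean input, with the following property. For each integer $K\ge2$ there are rationals $\theta_g$ such that*

$$\Big(\sum_{i=1}^mK^ix_i\Big)^2=\sum_{i=1}^mK^{2i}x_i^2+\sum_g\theta_gu_gv_g\tag{1}$$

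*for all real values of the wires that satisfy $\mathcal E$. Moreover, for an absolute integer constant $c$,*

$$|\theta_g|\le m^cK^{2i-1}\quad\text{whenever }u_g\text{ equals }x_i\text{ or is reachable from }x_i.\tag{2}$$

*The system $\mathcal E$ has $m^{O(1)}$ equations with integer coefficients of magnitude $m^{O(1)}$. Everything is computable in polynomial time.*

*Proof:* We first recall Nussbaumer's algorithm [10] for multiplying in $R_N=\mathbb R[t]/(t^N+1)$, with $N$ a power of two. For $N\le2$, multiply directly. Otherwise write $N=hr$ with $h\le r\le2h$. The element $t^h$ generates a copy of $R_r$, and each element of $R_N$ is a polynomial in $t$ of degree below $h$ over this copy. The element $\omega=t^r$ lies in the copy and satisfies $\omega^h=-1$, so it supports a fast Fourier transform of length $2h$. Multiplication by $\omega$ only permutes coordinates and changes signs. Transform both factors, multiply the $2h$ pairs recursively in $R_r$, transform back, and substitute $t$.

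Each of the $\lceil\log\log N\rceil$ levels doubles the total number of coordinates, and the transforms have $O(\log N)$ layers altogether. Take $N=2L$ with $L\le m$. Then each coefficient of the convolution of $a,b\in\mathbb R^L$ is a combination of the same $O(L\log m)$ products $U_j(a)V_j(b)$, with rational coefficients of magnitude $m^{O(1)}$.

The integer linear forms $U_j,V_j$ are computed by $O(L\log^2m)$ additions and subtractions in $O(\log m)$ layers. On Boolean inputs all values have $O(\log m)$ bits. Their two's complement representations are thus computed by $O(L\log^3m)$ gates in depth $O(\log^2m)$.

Next we tile the pairs $i>j$ by dyadic squares, as in on-line multiplication [8]. For a power of two $L$, consider

$$I\times J=\{aL+1,\dots,(a+1)L\}\times\{bL+1,\dots,(b+1)L\}.$$

Call this square *admissible* if $a-b\ge2$, or if $L=1$ and $a>b$. The maximal admissible squares partition the pairs $m\ge i>j\ge1$. Each has $a-b\le3$, since its parent is not admissible, so at most $3m/L$ of them have side $L$. Each also satisfies

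$$\max I+\max J\le2\min I-1.\tag{3}$$

For each maximal square, the sum $2\sum_{I\times J}K^{i+j}x_ix_j$ is a combination of the coefficients of the convolution of $x_I$ and $x_J$. It is therefore a combination of the products $U_j(x_I)V_j(x_J)$. Compute the bits of $U_j(x_I)$ from $x_I$ alone and those of $V_j(x_J)$ from $x_J$ alone. Put in $\mathcal E$ the equations expressing each form through its bits.

Expanding in bits gives $O(L\log^3m)$ terms $\theta uv$, with $u$ a bit of some $U_j$ and $v$ a bit of $V_j$. For each term add an AND gate $g$ reading $(u,v)$, and set $\theta_g=\theta$. All other gates have $\theta_g=0$. Summing over the squares gives (1) and the gate count, and (3) gives (2). □

### 2.4 Three Positive Eigenvalues

**Theorem 2 (Universality)** *Let $\Gamma$ be a circuit with $m$ inputs, $s$ gates and depth $D$, accepting the set $\Omega\subseteq\{0,1\}^m$. One can compute in polynomial time a regular graph $W$ with rational weights and $n=O(s+m\log^4m)$ nodes such that:*

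1. *All but at most three eigenvalues of $W$ are negative.*
2. *$\mathbb H_+=\{\pm\mathbf 1\}\cup\{\pm Q(x):x\in\Omega\}$ for certain labelings $Q(x)$, and every $q\in\mathbb H_+$ has $q_v(Wq)_v\ge1$ at all nodes $v$.*
3. *Two fixed nodes have the labels $+1$ and $-1$ in every $Q(x)$. Each gate of $\Gamma$ reading $(x_i,x_i)$ has its own node, whose label in $Q(x)$ is $2x_i-1$.*
4. *The degree is at most $2^{O(m(D+\log^2m+\log n))}$.*

*Proof:* Join $\Gamma$ and the circuit of Lemma 1 on the same inputs. For each $i$, add an *input gate* reading $(x_i,x_i)$, with unused output. Let the result have $G$ gates and depth $D'$. Put $\theta_g=0$ outside the circuit of Lemma 1, and take $K=2^{D'+2}Gm^c$.

*Step 1: distributing the square over the gates.* Working backwards through the circuit, define for gates $g$ and wires $w$

$$a_g=B_{o_g}+|\theta_g|+1,\qquad b_g=B_{o_g}+1,\qquad B_w=\sum_{g:\,u_g=w}a_g+\sum_{g:\,v_g=w}b_g .$$

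Unrolled, $B_{x_i}$ is a sum over the at most $2^{D'+1}G$ paths from $x_i$ into a gate. A path contributes $1$, plus $|\theta_g|$ if it ends at the first input of $g$. By (2), each contribution is at most $2m^cK^{2i-1}$, so $B_{x_i}\le K^{2i}$. Increase $a_g$ at the $i$th input gate until $B_{x_i}=K^{2i}$. This changes no other $B_w$.

For $p=(\alpha,\beta)$ and $p'=(\alpha',\beta')$ in $\{0,1\}^2$, put

$$c_g(p,p')=a_g(\alpha-\alpha')^2+b_g(\beta-\beta')^2+\theta_g(\alpha-\alpha')(\beta-\beta')-B_{o_g}\big(g(p)-g(p')\big)^2 .$$

By the choice of $a_g$ and $b_g$,

$$c_g(p,p)=0,\qquad c_g(p,p')\ge1\quad\text{for }p\ne p'.\tag{4}$$

*Step 2: encoding the computations.* Let $\nu=4G+1$, and write $q\in\mathbb R^\nu$ with coordinates $q_0$ and $q_{g,p}$. Put $f_{g,p}=(q_0+q_{g,p})/2$, and $\langle\phi\rangle_g=\sum_p\phi(p)f_{g,p}$ for a function $\phi$ on $\{0,1\}^2$.

Regard each wire as a linear form in $q$: the form $o_g$ is $\langle g\rangle_g$, and $x_i$ is $\langle\alpha\rangle_g$ at the $i$th input gate. Let $\mathcal V$ be the subspace defined by

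$$\langle1\rangle_g=q_0,\qquad\langle\alpha\rangle_g=u_g,\qquad\langle\beta\rangle_g=v_g\qquad\forall g,\tag{5}$$

by the equations $\mathcal E$, and by the requirement that the output wire of $\Gamma$ equals $q_0$. Write $\mathcal V=\ker C$, where $C$ is an integer matrix of norm $\nu^{O(1)}$.

For $x\in\{0,1\}^m$, let $q(x)$ be the sign vector with $q_0=1$, and with $q_{g,p}=1$ exactly when gate $g$ reads $p$ on input $x$. A sign vector in $\mathcal V$ with $q_0=1$ selects one pattern per gate, and (5) makes these patterns a valid computation. Hence the sign vectors in $\mathcal V$ are exactly $\pm q(x)$ for $x\in\Omega$.

Define a linear map $T$ by

$$(Tq)_{g,p}=\frac{q_0}2-\sum_{p'}c_g(p,p')f_{g,p'},\qquad (Tq)_0=\Lambda q_0+\sum_{g,p}(Tq)_{g,p},$$

where $\Lambda=1+\sum_{g,p,p'}c_g(p,p')$. By (4),

$$q(x)_j\,(Tq(x))_j\ge\tfrac12\quad\text{for every coordinate }j.\tag{6}$$

We now compute the bilinear form of $T$ on $\mathcal V$. Let $q,q'\in\mathcal V$, and mark by a prime the linear forms evaluated at $q'$. Then

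$$q'^TTq=(\Lambda+G)q_0q'_0-2\sum_g\sum_{p,p'}c_g(p,p')f_{g,p}f'_{g,p'}.$$

For any functions $\phi,\psi$, the first equation of (5) gives

$$\sum_{p,p'}(\phi(p)-\phi(p'))(\psi(p)-\psi(p'))f_{g,p}f'_{g,p'}=q'_0\langle\phi\psi\rangle_g+q_0\langle\phi\psi\rangle'_g-\langle\phi\rangle_g\langle\psi\rangle'_g-\langle\psi\rangle_g\langle\phi\rangle'_g .$$

Apply this to the four terms of each $c_g$. The summands containing $q_0'$ or $q_0$ add up to $q'_0\ell+q_0\ell'$ for a single linear form $\ell$. Among the others, the products $o_go'_g$ cancel by the definition of $B_{o_g}$. What remains is

$$-2\sum_iK^{2i}x_ix'_i-\sum_g\theta_g(u_gv'_g+u'_gv_g).$$

Polarizing (1) on $\mathcal V$ shows that this equals $-2zz'$, where $z=\sum_iK^ix_i$. Therefore

$$q'^TTq=(\Lambda+G)q_0q'_0-2q'_0\ell-2q_0\ell'+4zz'.\tag{7}$$

This form is symmetric, and it vanishes on the subspace of $\mathcal V$ where $q_0=z=0$.

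*Step 3: removing the constraints.* Let $P$ be the orthogonal projection onto $\mathcal V$, let $P^\perp=I-P$, and let $\tau=\lceil\sum_{i,j}|T_{ij}|\rceil\ge\|T\|$. Define

$$A=PTP+P^\perp TP+PT^TP^\perp-\tfrac14P-9\tau^2P^\perp-(\tau\nu+1)C^TC .$$

By (7), $A$ is symmetric. The inequality $2w^TTv\le\frac18\|v\|^2+8\tau^2\|w\|^2$ gives

$$A\prec PTP-(\tau\nu+1)C^TC.\tag{8}$$

The form of $PTP$ vanishes on a subspace of codimension at most two. Hence $A$ has at most two nonnegative eigenvalues.

For $q\in\mathcal V$ we have $Aq=Tq-q/4$. By (6), the vectors $q=\pm q(x)$ with $x\in\Omega$ satisfy $q_j(Aq)_j\ge1/4$ for all $j$. Any other sign vector has $\|Cq\|^2\ge1$, so $q^TAq<0$ by (8), and some $q_j(Aq)_j$ is negative.

*Step 4: making a graph.* Replace each coordinate by four nodes, so that $n=4\nu$. Nodes $1,2$ of such a block are *twins*, and so are nodes $3,4$. Let

$$e=(1,1,1,1)^T,\qquad\sigma=(1,1,-1,-1)^T,\qquad\Pi=I_2\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

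and let $M=7+6\sum_{i,j}|A_{ij}|$. Define

$$W=M\mathbf 1\mathbf 1^T-I_\nu\otimes ee^T+A\otimes\sigma\sigma^T-\mathrm{diag}(M+A_{ii}-1)\otimes\Pi .$$

The diagonal is zero, all other entries are positive, and every row sums to $nM-4$.

On $\mathbb R^\nu\otimes e$, the matrix $W$ has the eigenvalue $nM-4$ once and otherwise $-4$. On $\mathbb R^\nu\otimes\sigma$ it acts as $4A$. On the orthogonal complement of these two spaces its eigenvalues are $-2(M+A_{ii}-1)<0$. This proves item 1.

Let $Q\in\mathbb H_+$, let $S=\sum_vQ_v$, and let $\bar v$ be the twin of $v$. Then $(WQ)_v$ differs from $M(S-Q_v+Q_{\bar v})$ by less than $M$. Since the bracket is an integer, a positive margin forces

$$Q_vS\ge1-Q_vQ_{\bar v}\ge0\qquad\forall v.$$

If $Q$ is not constant, it follows that $S=0$ and that twins agree. Each block of $Q$ is then $\pm e$ or $\pm\sigma$. In a block equal to $\pm e$, the four numbers $Q_v(WQ)_v$ would sum to $-16$. Hence $Q=q\otimes\sigma$ for a sign vector $q$.

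Since $W(q\otimes\sigma)=4(Aq)\otimes\sigma$, Step 3 now gives item 2 with $Q(x)=q(x)\otimes\sigma$. The blocks of $q_0$ and of $q_{g,(1,1)}$ give item 3.

Finally, $a_g\le B_{u_g}$ and $b_g\le B_{v_g}$, and $B_w$ decreases along paths. So all $c_g$ are $O(K^{2m})$ and $M\le n^{O(1)}K^{4m}$, which gives item 4. All steps are rational linear algebra on numbers of polynomial length. □

**Corollary 1 (Nearly Linear Capacity)** *For every $m$ there is a regular weighted graph with $n=\Theta(m\log^4m)$ nodes and at most three nonnegative eigenvalues, on which $\mathbb H_\rho$ has VC dimension at least $m$ at a relative margin $\gamma\ge2^{-O(m\log^2m)}$. On this graph, any learner that sees at most $m/2$ labels has expected risk $\Omega(1)$ for some true labeling in $\mathbb H_\rho$.*

*Proof:* Let $\Gamma$ have depth one, accept everything, and contain $\log^4m$ gates reading $(x_i,x_i)$ for each $i$. Theorem 2 with $\rho=1/\sqrt n$ gives the first claim.

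For the second, let the true labeling be $Q(x)$ with $x$ uniform. Estimate $x_i$ by the majority of the learner's predictions on the $\log^4m$ nodes from item 3. The observed labels carry at most $m/2$ bits about $x$. By Fano's inequality and the concavity of entropy, at least $m/10$ estimates are wrong in expectation. Each wrong estimate costs at least $\frac12\log^4m$ nodes. □

Thus no bound $|\mathbb H_\rho|\le n^{F(k)}$ holds for all $\rho>0$, whatever the function $F$. The construction also shows that Proposition 1 is nearly optimal.

**Corollary 2 (Capacity against Margin)** *Let $3\le k\le n$ and $0<\gamma\le1/2$. Let $\vartheta$ be the largest VC dimension of $\mathbb H_\rho$ at relative margin $\gamma$, over graphs with at most $n$ nodes and at most $k$ positive eigenvalues. Then, for an absolute constant $c_0>0$,*

$$c_0\,\frac{\min\{n,k\log(1/\gamma)\}}{\log^4n}\le\vartheta\le\min\Big\{n,\ k\log\big(1+\sqrt{n/\gamma}\big)\Big\}.$$

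*Proof:* The upper bound follows from Proposition 1. Put $\mu=\min\{n/k,\log(1/\gamma)\}/\log^4n$, and let $c_1$ be a large constant. If $\mu\ge2c_1$, let $m$ be the largest power of two not exceeding $\mu/c_1$. Then $\lfloor k/3\rfloor$ disjoint copies of the graph of Corollary 1 meet all constraints and have VC dimension $\Omega(k\mu)$. Otherwise a matching with $\lfloor k/2\rfloor$ edges already does so. □

## 3 Limits of Efficient Algorithms

### 3.1 Few Positive Eigenvalues

**Corollary 3 (Hardness at Three Eigenvalues)** *Deciding whether some element of $\mathbb H_\rho$ agrees with two given labels is NP-complete, even on regular weighted graphs with at most three nonnegative eigenvalues.*

*Proof:* Apply Theorem 2 to an instance of circuit satisfiability, take $\rho=1/\sqrt n$, and give opposite labels to the two fixed nodes of item 3. □

These instances have tiny margins. We now drop the spectral restriction and show that a nearly perfect margin does not make learning efficient either.

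### 3.2 Rigid Graphs with a Large Margin

**Definition 1 (Rigid Graph)** *A graph is $\varepsilon$-rigid if $\mathbb H_+=\{\pm\mathbf 1,\pm y\}$ for a nonconstant $y$ with $y_i(Wy)_i\ge(1-\varepsilon)d_i$ for all $i$.*

On such a graph, the generalization bound of [12, Theorem 1] needs a number of labels independent of $n$. If the true labeling is known to be nonconstant, one label determines it.

The construction below uses functions that depend on boundedly many variables. This idea comes from promise constraint satisfaction [2], where it is known to work without the PCP theorem [3]. We also use Simon's theorem [14]: if at every input of a Boolean function at most $\kappa$ single-bit changes alter its value, then it depends on at most $\kappa4^\kappa$ variables.

**Lemma 2 (Rigidity)** *Fix $\varepsilon\in(0,1/2)$. A 3-CNF formula can be mapped in polynomial time to a graph with nodes $s,t,o$ such that the following holds. If the formula has a unique solution $a^*$, then the graph is $\varepsilon$-rigid, with $y_s=-1$, $y_t=1$ and $y_o=2a^*_1-1$.*

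*Proof:* Let $\kappa=\lceil2/\varepsilon\rceil$ and $J=\kappa4^\kappa$. For each set $X$ of at most $J+3$ variables, let $\Omega_X$ be the set of assignments to $X$ that satisfy all clauses lying within $X$. Create a *main node* $(X,E)$ for every $E\subseteq\Omega_X$. Put

$$s=(\emptyset,\emptyset),\qquad t=(\emptyset,\Omega_\emptyset),\qquad o=(\{1\},\{a\in\Omega_{\{1\}}:a_1=1\}).$$

A *test* consists of a center and $\kappa$ leaves, all main nodes. There are two kinds.

- For $X\subseteq X'$ and $E\subseteq\Omega_X$, the center is $(X,E)$ and all leaves equal $(X',\{a\in\Omega_{X'}:a|_X\in E\})$.
- For $E\subseteq\Omega_X$ and distinct $a^1,\dots,a^\kappa\in\Omega_X$, the center is $(X,E)$ and the leaves are $(X,E\triangle\{a^j\})$.

For each test add nodes $z_0,\dots,z_\kappa$. Join $z_0$ to the center, and $z_j$ to the $j$th leaf, with weight $\kappa$. Join $z_0$ to each other $z_j$ with weight $1$.

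Let $y$ label $(X,E)$ by $+1$ exactly when $a^*|_X\in E$, and let each added node copy its main neighbor. In every test at most one leaf differs from the center. So every node has degree at least $\kappa$ and cut weight at most $1$, which gives $y_i(Wy)_i\ge d_i-2\ge(1-\varepsilon)d_i$.

Conversely, let $q\in\mathbb H_+$. Each added node has at least half its degree on the edge to its main neighbor, so it copies that neighbor. The positive margin at $z_0$ then says that some leaf of each test agrees with the center.

Let $F_X(E)$ be the label of $(X,E)$. View $F_X$ as a Boolean function with one variable for each element of $\Omega_X$, and let $R_X\subseteq\Omega_X$ be the set of elements on which it depends. The tests of the second kind and Simon's theorem give $|R_X|\le J$. The tests of the first kind say that $F_X$ arises from $F_{X'}$ by identifying assignments with the same restriction to $X$. Hence

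$$R_X\subseteq\{a|_X:a\in R_{X'}\},\tag{9}$$

with equality if restriction is injective on $R_{X'}$.

Let $r=\max_X|R_X|$. Any $r$ distinct assignments are distinguished by at most $r$ variables, so the maximum is attained at some $X_0$ with $|X_0|\le J$. By (9) and maximality, restriction is a bijection $R_X\to R_{X_0}$ for every $X\supseteq X_0$.

Fix $b\in R_{X_0}$ and let $b_X\in R_X$ be its preimage. By (9), $b_{X'}|_X=b_X$ whenever $X_0\subseteq X\subseteq X'$. The $b_X$ are therefore restrictions of one global assignment. Adding the variables of any clause to $X_0$ shows that this assignment satisfies the clause, so it is $a^*$. Thus $r\le1$.

If $r=0$, every $F_X$ is constant and equal to $q_s$, so $q$ is constant.

Suppose $r=1$. We always have $F_X(\emptyset)=q_s$ and $F_X(\Omega_X)=q_t$, and taking $X=X_0$ shows $q_s\ne q_t$. Hence every $R_X$ is a single assignment, and $F_X(E)=q_t$ exactly when $E$ contains it. For $i\in X$, apply (9) to $\{i\}\subseteq X$ and to $\{i\}\subseteq X_0\cup\{i\}$. This shows that the assignment agrees with $a^*$ at $i$. So $q=\pm y$. □

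### 3.3 A Lower Bound on the Number of Labels

**Theorem 3 (Label Lower Bound)** *Fix $\varepsilon\in(0,1/2)$. Suppose that a randomized polynomial-time learner achieves expected risk at most $1/2-\varepsilon$ on all sufficiently large $\varepsilon$-rigid graphs with true labeling $\pm y$, after seeing at most $n^{1-\varepsilon}$ labels. The labeled nodes may be random or chosen adaptively. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof:* Let $\mathcal U$ be the set of uniquely satisfiable 3-CNF formulas on $N$ variables without repeated clauses, so that $|\mathcal U|\le2^{O(N^3)}$. Let $S=N^{O(1)}$ bound the size of their graphs in Lemma 2. Put $L=\lceil4S/\varepsilon\rceil$ and $R=\lceil(4(L+S)/\varepsilon)^{1/\varepsilon}\rceil$.

Given $\varphi_1,\dots,\varphi_R\in\mathcal U$, take their graphs, identify all copies of $s$, and identify all copies of $t$. Attach $L$ pendant nodes to each copy of $o$. The converse direction of Lemma 2 used only the margins at the nodes $z_j$, and a pendant node must copy its neighbor. So a labeling in $\mathbb H_+$ is determined by $(q_s,q_t)$, and the combined graph is $\varepsilon$-rigid. It has $n\le R(L+S)$ nodes, whence $n^{1-\varepsilon}\le\varepsilon R/4$.

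Draw the formulas independently from an arbitrary distribution $\mathcal D$ on $\mathcal U$. Pick $j$ uniformly, and pick a uniform pendant node of the $j$th copy. The learner mislabels this node with probability at most $(1/2-\varepsilon)(1+\varepsilon/4)$. With probability at most $\varepsilon/4$, it sees the label of a node of that copy, pendants included, other than $s$ and $t$.

Outside the latter event, the learner can be simulated from the solutions of the other $R-1$ formulas. This predicts the first bit of the solution of $\varphi_j$ with error at most $1/2-\varepsilon/2$. Fix $j$, the other formulas with their solutions, and all random choices, in the best way. We obtain a circuit with this error under $\mathcal D$, whose size is bounded by a polynomial in $N$ independent of $\mathcal D$.

By the minimax theorem, some distribution over such circuits has error at most $1/2-\varepsilon/2$ on every $\varphi\in\mathcal U$. By Hoeffding's inequality and a union bound, a majority of $O(N^3/\varepsilon^2)$ of them is correct on all of $\mathcal U$. Renaming variables recovers the whole solution, which can then be checked.

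Satisfiability reduces in randomized polynomial time to distinguishing uniquely satisfiable formulas from unsatisfiable ones [16]. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

The average margin class has no such gap. If the true labeling belongs to it, then so does a minimal cut consistent with the observed labels. A linear program therefore attains the generalization bound for that class.

## 4 Conclusions

Counting positive eigenvalues gives a polynomial bound on the maximal margin class for $k\le2$, and no such bound from $k=3$ onwards. In the latter range the worst-case capacity is $\min\{n,k\log(1/\gamma)\}$, up to powers of $\log n$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, an efficient learner may need $n^{1-\varepsilon}$ labels even when the class has four elements and the margin is nearly perfect.

Two questions remain. We do not know whether three positive eigenvalues allow capacity $\Omega(n)$, without the factor $\log^4n$. Also, rigidity refers to strictly positive margins, as the classes $\mathbb H_\rho$ of [12] do. Our rigid graphs do not exclude further labelings in which some vote is tied, and Theorem 3 does not cover the stronger promise that none exists.
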